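# On Age-Based Bandit Scheduling Without Exponential Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steiger and Li recently proposed a wireless scheduler that adds head-of-line ages to upper confidence bounds. They proved that it meets every link's throughput requirement, in expectation, on all windows longer than a threshold of order $\eta/\varepsilon$, where $\eta$ and $\varepsilon$ are its tuning parameters. Their proof rests on an exponential drift lemma for unbounded increments. In this paper, we give a short, self-contained proof that controls the ages by second moments. We consider the squared distance from the age vector to a ball. Each step back in time enlarges the ball, and an induction using Chebyshev's inequality then bounds the distance uniformly in time. Under the original assumptions, we recover all three theorems of Steiger and Li, with a smaller window threshold in closed form.

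## I. Introduction

The *combinatorial multi-armed bandit* with fairness constraints models a scheduler that must learn which links are good while still serving all of them (e.g. [2], [3]). For example, consider an access point polling $K$ sensors over channels of unknown quality. It wants to collect as many readings as possible, but each sensor must also be heard at a prescribed rate in every window of $W$ timeslots.

The usual approach tracks the constraints with *virtual queues* [4] and adds the queue lengths to *upper confidence bound* (UCB) estimates (e.g. [2], [3], [5]). Steiger and Li [1] replace each queue length by the *head-of-line age*, and find empirically that this copes better with abrupt channel changes. Their central guarantee [1, Theorem 2] is zero throughput violation for all sufficiently large $W$. It is accompanied by a reduction from throughput to age [1, Theorem 1] and a regret bound [1, Theorem 3].

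The difficulty is to bound the expected age in *every* timeslot, since summing a quadratic drift inequality only bounds a time average. The standard remedy is Hajek's exponential method [6], used for instance in [5] and recently in [7]. Accordingly, the proof in [1] establishes an exponential drift lemma and converts the quadratic drift into a drift for the norm. It then bounds the moment-generating function of the norm's increments, takes logarithms, and optimizes a free exponent. We know of no other proof of the theorem. Pemantle and Rosenthal [8] give a general alternative, based on moments of order $p>2$ and Burkholder's inequality. They also show that negative drift and bounded second moments alone are not enough.

In this paper, we observe that second moments are enough here, because an age grows by at most one per timeslot. While the age vector is well inside a ball, it therefore cannot leave in one step, and its squared distance to the ball incurs no variance cost. Our contributions and the organization of the paper are as follows:

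(i) After stating the model in Section II, we describe each queue in Section III by the arrival time of its oldest unserved request. The reduction from throughput to age becomes a telescoping sum (Theorem 1), with no case-by-case age dynamics or appeal to Wald's identity.

(ii) In Section IV, we bound the age uniformly in time (Lemma 3) and deduce the main theorem (Theorem 2). Lemma 3 is the new step, and it replaces all the steps from [1] listed above.

(iii) For completeness, we also derive the regret bound (Theorem 3). This part follows the drift-plus-regret argument of [1], [2], [5] and the usual UCB analysis [9].

Several other ingredients are borrowed. Lemma 1 is a form of an independence observation in [1]. The weighted norm and the estimates in Lemma 2 condense the quadratic drift calculation of [1], which builds on Neely [10] and on [3]. Expanding a squared distance around the nearest point of a convex set is Blackwell's device [11]. Summing polynomial tail bounds along a linearly receding level also occurs in [8], where the tails come from a martingale inequality. Ours come from the induction hypothesis.

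**Notation:** We write $[n]\triangleq\{1,\dots,n\}$, $y_+\triangleq\max\{y,0\}$ and $y_+^2\triangleq(y_+)^2$. Logarithms are natural. A Geometric$(\lambda)$ variable takes values in $\{1,2,\dots\}$, has mean $1/\lambda$, and has second moment at most $2/\lambda^2$.

**Proofs:** No result of [1] is assumed. Our theorems are numbered as in [1]. The Appendix contains a comparison of constants and the routine UCB estimate.

## II. System Model

There are $K$ links, or *arms*. The channel vectors $X_t\in\{0,1\}^K$ are i.i.d. over timeslots $t\ge1$, with unknown means $x_k\triangleq\mathbb E[X_{k,t}]$. In timeslot $t$, without seeing $X_t$, the controller picks a schedule $I_t$ from a fixed set $\mathcal I\subseteq\{0,1\}^K$. It then observes the rewards $R_{k,t}\triangleq X_{k,t}I_{k,t}$. Let $I_{\max}\le K$ be the largest number of arms in a schedule.

Arm $k$ has a requirement $\chi_k>0$. For a window size $W$, the throughput constraints are

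$$
\mathbb E\big[\overline R_{k,t}[W]\big]\ge\chi_k\quad\forall\,k\in[K],\ t\ge W,
\qquad\text{where }\ \overline R_{k,t}[W]\triangleq\frac1W\sum_{s=t-W+1}^tR_{k,s}. \tag{1}
$$

A *static policy* draws every schedule from one fixed distribution. We identify it with its mean schedule $q$, a point in the convex hull $\mathcal P$ of $\mathcal I$. As in [1], we assume *Slater's condition*: there are $\gamma\in(0,1]$ and $q^\gamma\in\mathcal P$ with

$$
x_kq^\gamma_k\ge\chi_k+\gamma\quad\forall\,k\in[K]. \tag{2}
$$

Let $q^*$ maximize $\sum_kx_kq_k$ over those $q\in\mathcal P$ with $x_kq_k\ge\chi_k$ for all $k$. The *regret* up to time $T$ is

$$
\mathrm{Reg}_T\triangleq\sum_{t=1}^T\sum_{k=1}^K\big(x_kq_k^*-\mathbb E[R_{k,t}]\big).
$$

When $W$ divides $T$, as assumed in [1], no causal policy satisfying (1) earns more than $q^*$. Indeed, its mean schedule $q=\frac1T\sum_t\mathbb E[I_t]$ earns the same expected reward, and summing (1) over disjoint windows gives $x_kq_k\ge\chi_k$.

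Our bounds are stated in terms of the constant

$$
C\triangleq\sum_{k=1}^K\frac1{\chi_kx_k}\ \ge K .
$$

## III. Age-Based Bandit Learning

In this section, we recall the virtual queues and the policy of [1], and we bound the throughput violation by the expected age.

### A. The Virtual Queue and the Head-of-Line Age

Fix $\varepsilon\in(0,\gamma/2]$ and let $\lambda_k\triangleq\chi_k+\varepsilon$. Each arm $k$ has an initially empty queue. At the start of each timeslot, a *request* joins it with probability $\lambda_k$, independently across arms and timeslots and independently of the channels. If $R_{k,t}=1$ and the queue is nonempty, its oldest request departs at the end of timeslot $t$.

The *head* of queue $k$ in timeslot $t$ is the earliest request that has not departed before $t$. It need not have arrived yet. Let $H_{k,t}$ be its arrival time, and let $G_{k,t}$ be the gap between that arrival and the next one. The *head-of-line age* is

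$$
Z_{k,t}\triangleq(t-H_{k,t})_+ .
$$

In particular, $Z_{k,1}=0$ and $Z_{k,t}<t$. The head advances exactly when there is a departure, so

$$
H_{k,t+1}=H_{k,t}+R_{k,t}\,G_{k,t}\,\mathbf 1\{H_{k,t}\le t\}. \tag{3}
$$

### B. Throughput Under Age-Based Policies

**Definition 1** (age-based policy). A policy is *age-based* if $I_t$ is a function of the past schedules and rewards, the age vectors $Z_1,\dots,Z_t$, and possibly an independent random seed.

Let $\mathcal F_t$ be generated by the seed, $X_1,\dots,X_{t-1}$ and $H_1,\dots,H_t$, and write $\mathbb E_t\triangleq\mathbb E[\,\cdot\mid\mathcal F_t]$. Under an age-based policy, $Z_t$ and $I_t$ are $\mathcal F_t$-measurable. The next lemma records that such a policy never looks behind the head.

**Lemma 1.** *Under an age-based policy, conditionally on $\mathcal F_t$, the variables $X_{k,t}$ and $G_{k,t}$ are independent, with distributions* Bernoulli$(x_k)$ *and* Geometric$(\lambda_k)$.

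*Proof.* Fix $\ell_1,\dots,\ell_K$, and consider the event that in timeslot $t$ the head of each queue $j$ is its $\ell_j$-th request. Run the system up to that timeslot from the seed, $X_1,\dots,X_{t-1}$, and the first $\ell_j$ arrival times of each queue $j$. Abort if a later arrival time is needed. This run decides whether the event occurs and, if it does, determines all the variables generating $\mathcal F_t$. On the event, $G_{k,t}$ is the gap following the $\ell_k$-th arrival to queue $k$. That gap is Geometric$(\lambda_k)$, and the gap, $X_t$, and the inputs of the run are mutually independent. Summing over $\ell_1,\dots,\ell_K$ gives the result. ∎

**Theorem 1.** *Under an age-based policy, for every arm $k$ and all $t\ge W$,*

$$
\chi_k-\mathbb E\big[\overline R_{k,t}[W]\big]\le\frac{1+\lambda_k\big(\mathbb E[Z_{k,t+1}]-1\big)}{W}-\varepsilon .
$$

*Proof.* The head in timeslot $s$ arrives no later than the first request generated at or after $s$, so $\mathbb E[H_{k,s}]\le s-1+1/\lambda_k$. Also, $H_{k,t+1}\ge t+1-Z_{k,t+1}$. By (3) and Lemma 1, $\mathbb E[R_{k,s}]\ge\lambda_k\mathbb E[H_{k,s+1}-H_{k,s}]$. Summing over the window gives

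$$
W\,\mathbb E\big[\overline R_{k,t}[W]\big]\ge\lambda_k\,\mathbb E[H_{k,t+1}-H_{k,t-W+1}]\ge\lambda_k\big(W+1-\mathbb E[Z_{k,t+1}]\big)-1 .
$$

Divide by $W$ and use $\lambda_k=\chi_k+\varepsilon$. ∎

### C. The Learning Policy

Let $N_{k,t}\triangleq\sum_{s<t}I_{k,s}$, and let $\widetilde x_{k,t}$ be the average reward of arm $k$ over these plays. The UCB estimate is

$$
U_{k,t}\triangleq\min\Big\{1,\ \widetilde x_{k,t}+\sqrt{\tfrac{3\log t}{2N_{k,t}}}\Big\},
$$

with $U_{k,t}\triangleq1$ when $N_{k,t}=0$. Given $\eta>0$, the policy of [1] plays

$$
I_t\in\operatorname*{argmax}_{I\in\mathcal I}\ \sum_{k=1}^K(\eta U_{k,t}+Z_{k,t})\,I_k , \tag{4}
$$

with ties broken by any age-based rule.

## IV. Performance of the Learning Policy in an I.I.D. Environment

In this section, we prove the throughput and regret guarantees for policy (4). Let $w_k\triangleq\lambda_k/x_k$, so that $\lambda_k\le w_k\le1$ by (2). Throughout, we use the weighted inner product and norm

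$$
\langle y,z\rangle\triangleq\sum_kw_ky_kz_k,\qquad\|z\|\triangleq\sqrt{\langle z,z\rangle}.
$$

We first collect what we need about a single timeslot. Define $\xi_{k,t}\triangleq1-R_{k,t}G_{k,t}$.

**Lemma 2.** *Under policy (4), for every $t$ and every $q\in\mathcal P$:*

(i) $\|Z_{t+1}\|\le\|Z_t+\xi_t\|$ *and* $\|Z_{t+1}\|\le\|Z_t\|+\sqrt K$;

(ii) $\mathbb E_t\|\xi_t\|^2\le2C$;

(iii) $\mathbb E_t\langle Z_t,\xi_t\rangle\le\sum_k(w_k-q_k)Z_{k,t}+\eta\sum_kU_{k,t}(I_{k,t}-q_k)$.

*Proof.* We have

$$
0\le Z_{k,t+1}\le(Z_{k,t}+\xi_{k,t})_+\le Z_{k,t}+1 .
$$

Indeed, by (3) the middle inequality is an equality if $H_{k,t}\le t$, and otherwise $Z_{k,t+1}=0$. This gives (i).

Since $|\xi_{k,t}|\le G_{k,t}$, Lemma 1 gives $\mathbb E_t\|\xi_t\|^2\le\sum_k2w_k/\lambda_k^2\le2C$, which is (ii).

Lemma 1 also gives $\mathbb E_t[\xi_{k,t}]=1-I_{k,t}/w_k$, so $\mathbb E_t\langle Z_t,\xi_t\rangle=\sum_k(w_k-I_{k,t})Z_{k,t}$. To obtain (iii), add $\sum_k(\eta U_{k,t}+Z_{k,t})(I_{k,t}-q_k)$, which is nonnegative by (4). ∎

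### A. Throughput Guarantee

Our Lyapunov function is the mean squared distance from the age vector to the ball of radius $r$:

$$
V_t(r)\triangleq\mathbb E\big[(\|Z_t\|-r)_+^2\big].
$$

**Lemma 3.** *Let $\rho\triangleq\gamma/4$, $r_0\triangleq\eta I_{\max}/\rho$ and $M\triangleq5C/\rho$. Under policy (4), $V_t(r_0)\le M^2$ for all $t\ge1$. Consequently,*

$$
\mathbb E\|Z_t\|\le r_0+M=\frac{4\eta I_{\max}+20C}{\gamma}.
$$

*Proof.* By (2), $q_k^\gamma-w_k\ge\gamma-\varepsilon\ge2\rho$. Since $\sum_kZ_{k,t}\ge\|Z_t\|$ and $U_{k,t}\in[0,1]$, Lemma 2(iii) with $q=q^\gamma$ gives

$$
\mathbb E_t\langle Z_t,\xi_t\rangle\le\eta I_{\max}-2\rho\|Z_t\|\le-\rho\|Z_t\|\qquad\text{whenever }\|Z_t\|\ge r_0. \tag{5}
$$

*Step 1: A step back in time enlarges the ball.* Fix $r\ge r_0$ and let $d\triangleq(\|Z_t\|-r)_+$. Let $v\triangleq dZ_t/\|Z_t\|$ be the part of $Z_t$ outside the ball, with $v=0$ if $d=0$. Then $\|v\|=d$ and $\|Z_t-v\|\le r$, and (5) gives $\mathbb E_t\langle v,\xi_t\rangle\le-\rho d$.

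By Lemma 2(i) and the triangle inequality, $\|Z_{t+1}\|-r\le\|v+\xi_t\|$. Expanding the square and using Lemma 2(ii),

$$
\mathbb E_t\big[(\|Z_{t+1}\|-r)_+^2\big]\le d^2-2\rho d+2C\le(d-\rho)_+^2+2C .
$$

Here $(d-\rho)_+=(\|Z_t\|-r-\rho)_+$. When $\|Z_t\|\le r-\sqrt K$, the left-hand side is zero by Lemma 2(i), so the term $2C$ can be dropped. Taking expectations gives

$$
V_{t+1}(r)\le V_t(r+\rho)+2C\,\mathbb P\big(\|Z_t\|>r-\sqrt K\big). \tag{6}
$$

*Step 2: Induction on $t$.* We have $V_1(r)=0$ for all $r\ge0$. Suppose that $V_s(r_0)\le M^2$ for all $s<t$. By Chebyshev's inequality, for $s<t$ and $y\ge0$,

$$
\mathbb P\big(\|Z_s\|-r_0>y-M/2\big)\le p(y)\triangleq
\begin{cases}1,&y\le3M/2,\\ M^2/(y-M/2)^2,&y>3M/2.\end{cases}
$$

Therefore

$$
\begin{aligned}
V_t(r_0)&\overset{(a)}{\le}2C\sum_{n=1}^{t-1}\mathbb P\big(\|Z_{t-n}\|>r_0+(n-1)\rho-\sqrt K\big)\\
&\overset{(b)}{\le}2C\sum_{n\ge1}p(n\rho)\overset{(c)}{\le}\frac{2C}{\rho}\int_0^\infty p(y)\,dy=\frac{2C}{\rho}\cdot\frac{5M}{2}=M^2,
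\end{aligned}
$$

where $(a)$ iterates (6) back to timeslot 1, $(b)$ uses $\rho+\sqrt K\le2C\le M/2$, and $(c)$ holds because $p$ is nonincreasing. This completes the induction. Finally, $\mathbb E\|Z_t\|\le r_0+\sqrt{V_t(r_0)}\le r_0+M$. ∎

The main theorem now follows.

**Theorem 2.** *Policy (4) satisfies $\mathbb E\big[\overline R_{k,t}[W]\big]\ge\chi_k$ for all $k\in[K]$ and all $t\ge W$, provided that*

$$
W\ge\frac{4\eta I_{\max}+20C}{\gamma\varepsilon}+\frac1\varepsilon. \tag{7}
$$

*Proof.* Since $\lambda_k\le w_k\le\sqrt{w_k}$, we have $\lambda_kZ_{k,t+1}\le\|Z_{t+1}\|$. Lemma 3 and (7) then give $1+\lambda_k\mathbb E[Z_{k,t+1}]\le\varepsilon W$. Apply Theorem 1. ∎

**Remark 1** (comparison with the original threshold). The hypothesis of [1, Theorem 2] is

$$
W\ge\frac{4\eta K+4C+8f\log(4/\gamma)}{\gamma\varepsilon}+\frac1\varepsilon, \tag{8}
$$

where the constant $f$ is defined by a minimization involving moment-generating functions. Appendix A recalls the definition and checks that $f\ge9C^2$. Since $C\ge1$, $\log(4/\gamma)\ge1$ and $I_{\max}\le K$, every $W$ satisfying (8) satisfies (7). Thus Theorem 2 contains the original theorem, including its explicit constants. It also replaces a term of order at least $C^2\log(4/\gamma)$ in the numerator by $20C$.

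### B. Regret Guarantee

The next bound is that of [1, Theorem 3], with 48 in place of 56.

**Theorem 3.** *For every $T\ge1$, policy (4) satisfies*

$$
\mathrm{Reg}_T\le\frac{\varepsilon KT}{\gamma}+\frac{CT}{\eta}+\sqrt{48KI_{\max}T\log T}+\frac{K\pi^2}{3}.
$$

*Proof.* Let $q\triangleq(1-\varepsilon/\gamma)q^*+(\varepsilon/\gamma)q^\gamma\in\mathcal P$. Then $x_kq_k\ge\chi_k+\varepsilon$, that is, $q_k\ge w_k$. Lemma 2 therefore gives

$$
\mathbb E\|Z_{t+1}\|^2-\mathbb E\|Z_t\|^2\le2C-2\eta\sum_k\mathbb E[U_{k,t}(q_k-I_{k,t})]. \tag{9}
$$

Since $\mathbb E[R_{k,t}]=x_k\mathbb E[I_{k,t}]$, we can write, with sums over $t\in[T]$ and $k\in[K]$,

$$
\mathrm{Reg}_T=T\sum_kx_k(q_k^*-q_k)+\sum_{t,k}\mathbb E[U_{k,t}(q_k-I_{k,t})]+\sum_{t,k}\mathbb E[(U_{k,t}-x_k)(I_{k,t}-q_k)].
$$

The first term is at most $\varepsilon KT/\gamma$ by the choice of $q$. The second is at most $CT/\eta$, by summing (9) and using $Z_1=0$. The third is the UCB estimation error, which Appendix B bounds by $\sqrt{48KI_{\max}T\log T}+K\pi^2/3$. ∎

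## V. Concluding Remarks and Future Work

In this paper, we proved the guarantees of the age-based learning policy without an exponential drift lemma. The uniform age bound uses only an inward drift, a second moment, and a cap on upward motion. These give the recursion (6), and the bound being proved is itself strong enough to sum the error terms. The policy's behavior under temporarily infeasible constraints, studied empirically in [1], is not addressed here and is a natural next question.

## Appendix A: The Constant in Remark 1

In [1], the constant $f$ is defined by

$$
f=\min_{0<\theta\le h}\frac{9g(\theta)}{\theta^2}\log\frac{32g(\theta)}{\theta^2},
\qquad
g(\theta)=\prod_{k=1}^K\frac{\chi_ke^{2\theta/x_k}}{1-(1-\chi_k)e^{2\theta/x_k}},
$$

where $h=-\frac12(\min_kx_k)\log(1-\min_k\chi_k)$. We read $g(\theta)$ as $+\infty$ if a denominator vanishes.

The $k$-th factor of $g(\theta)$ is $\mathbb E[e^{2\theta\Gamma/x_k}]$ with $\Gamma\sim\text{Geometric}(\chi_k)$. By Jensen's inequality, it is at least $e^{2\theta/(\chi_kx_k)}$. Hence $g(\theta)\ge e^{2\theta C}\ge\theta^2C^2$, and so $f\ge9C^2\log(32C^2)\ge9C^2$. ∎

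## Appendix B: The UCB Term in Theorem 3

We claim that for all $k\in[K]$ and $t\in[T]$,

$$
\mathbb E[(U_{k,t}-x_k)(I_{k,t}-q_k)]\le\frac2{t^2}+\mathbb E\bigg[I_{k,t}\sqrt{\frac{12\log T}{N_{k,t}+1}}\bigg]. \tag{10}
$$

The product on the left never exceeds 1, so we may assume $t\ge2$.

Each schedule is chosen before the current channel is seen. The successive observations of arm $k$, padded with independent samples if necessary, are therefore i.i.d. Bernoulli$(x_k)$. By Hoeffding's inequality [12], the average of the first $n$ differs from $x_k$ by more than $u$ with probability at most $2e^{-2nu^2}$. Take $u=\sqrt{3\log t/(2n)}$ and a union bound over $1\le n<t$. Outside an event of probability at most $2/t^2$, we get

$$
0\le U_{k,t}-x_k\le\sqrt{\frac{12\log T}{N_{k,t}+1}} .
$$

For $N_{k,t}\ge1$ this uses $1/N_{k,t}\le2/(N_{k,t}+1)$, and for $N_{k,t}=0$ it holds because $U_{k,t}=1$. Since $q_k\ge0$, (10) follows.

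Now sum (10) over $t$ and $k$. The terms $2/t^2$ contribute at most $K\pi^2/3$. For the remaining terms, the Cauchy–Schwarz inequality gives

$$
\sum_{k=1}^K\sum_{t=1}^T\frac{I_{k,t}}{\sqrt{N_{k,t}+1}}
=\sum_{k=1}^K\sum_{n=1}^{N_{k,T+1}}\frac1{\sqrt n}
\le2\sum_{k=1}^K\sqrt{N_{k,T+1}}\le2\sqrt{KI_{\max}T}.
$$

The total is at most $\sqrt{48KI_{\max}T\log T}+K\pi^2/3$. ∎
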